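# Must the Router Be Learned? Router Size and Expert Separation in Sparse Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian mixture of $k$ experts at mutual distance $\Delta$, known recovery bounds carry the factor $\Delta^{-(2k-2)}$ under dense routing and $\Delta^{-(2K-2)}$ under Top-$K$ routing. We ask what remains of this gain when the router is too large to be learned. We study routers that assign an arbitrary active set and arbitrary weights to each of $V$ tokens. If $k=LK$ and $V\le\Delta^{-(4L-2)}$, the sample size needed to resolve all experts has exact order

$$V^{\,1-1/(2L-1)}\,\Delta^{-(4K-2)} .$$

Thus the active count sets the exponent of the separation, while the ratio $k/K$ sets the exponent of the router size. The dependence on $V$ is sublinear, and the experts can be recovered when no token's active set can be guessed appreciably better than by chance. We find the minimax rate throughout this transition, without logarithmic factors. We also show that the dense rate returns, for every $K$, when each token is seen once. The upper bound uses polynomials in the moments of a sparse measure whose degree in the hardest moment is only $2L-1$. The lower bound matches moments both within tokens and across them.

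## 1 Introduction

A mixture of experts (MoE) lets a gate decide which of several regression functions explains an observation [3]. In its sparse form, a router keeps only $K$ of the $k$ experts for each input [4].

Routers can be much richer than a partition of the input space into a few regions. Hash layers route by a lookup table indexed by the token [5], and trained routers have been observed to depend mostly on token identity [6]. Such a router has one row per token, and each row is informed by only a small share of the data.

**From a fixed router to a large one.** Nguyen, Le, Rinaldo and Ho [1] showed that sparsity lowers the separation penalty in bounds for expert recovery from $\Delta^{-(2k-2)}$ to $\Delta^{-(2K-2)}$. They first estimate the conditional density, router included, and then invert. The first step costs the square root of the number of router parameters, which is harmless for a fixed architecture. For a large router, it leaves open whether that cost is real and whether the sparse exponent survives.

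**Problem setup.** Fix $k\ge2$ and $1\le K\le k$. Each of $V$ tokens is observed $N$ times, so the sample size is $n=VN$. The observations $(X_{va},Y_{va})$, for $v\in[V]$ and $a\in[N]$, are independent. The covariate has the uniform law $P_X$ on a cube $\mathcal X\subset\mathbb R^d$, and the response has conditional density

$$p_G(y\mid x,v)=\sum_{j=1}^k\pi_{vj}\,\phi_{\sigma_0}\bigl(y-h_j(x)\bigr). \tag{1.1}$$

Here $\phi_{\sigma_0}$ is the centered Gaussian density with known variance $\sigma_0$. The parameter $G$ consists of the experts $h_1,\dots,h_k$ and the *routing table* $(\pi_{vj})$. Each row of the table is a probability vector with exactly $K$ nonzero entries.

This is the Top-$K$ softmax gate of [1] applied to a one-hot code of the token. Indeed, a linear router on that code can give score $\log\pi_{vj}$ to each active expert and a lower score to the others.

The table is an unknown nuisance parameter. Our loss compares whole expert functions under one permutation:

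$$\mathcal E(G',G)=\min_{\sigma}\max_{j\in[k]}\|h'_{\sigma(j)}-h_j\|_{L^1(P_X)} .$$

**Why router size matters.** There are two obvious ways to use the data. Pooling the tokens produces a dense mixture and discards the sparsity. Treating each token separately preserves the sparsity, but requires $N\gtrsim\Delta^{-(4K-2)}$. We therefore set

$$s:=N\Delta^{4K-2},\qquad L:=\lfloor k/K\rfloor .$$

When $s\ll1$, a token need not reveal which of the $\binom kK$ active sets it uses, and it carries $K-1$ unknown weights of its own. Yet we know that every token is sparse.

> **Question:** *How much does sparsity help expert recovery when the router cannot be learned?*

### 1.1 Related literature

**Estimation in sparse MoE.** Parameter rates for Top-$K$ gates were obtained in [7], and bounds explicit in the separation in [1]. Both analyses pass through density estimation. Ghosh, Nguyen and Rinaldo [8] bound the prediction error with an additive routing cost, and show that some condition on routing complexity is necessary for prediction. Our target is the experts alone, for which the cost of the router takes a different form.

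**Separation in finite mixtures.** The exponent $2k-2$ for one mixture goes back to Heinrich and Kahn [9] and Wu and Yang [10]; see also [2]. For $K=1$ and constant experts, the token averages are sufficient, and our rate is essentially theirs at a lower noise level. The main content here is the case $K\ge2$, where no such reduction is available.

**Grouped observations.** The table is an incidental parameter in the sense of Neyman and Scott [11]. When each group follows one of finitely many laws, those laws can be identified or estimated without classifying every group [12, 13, 14, 15]. In particular, Wei and Nguyen [13] obtain the rate $(VN)^{-1/2}$, up to logarithms and constants depending on the truth. Group-specific weights arise in admixture models. Recent minimax results there assume anchor regions [16] or Dirichlet weights [17]. We know of no earlier rate for $K$-sparse weights and nearly coincident components.

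**Sources of the techniques.** Unbiased Hermite moments are from [18, 10]. The disjointness property in Lemma A.1 is a classical fact about quadrature rules [19]. Describing a union of subspaces by vanishing polynomials is the idea behind [20]. The lower bounds use the method of two fuzzy hypotheses [21].

### 1.2 Contributions and main findings

Let $\mathfrak R$ be the minimax risk under the assumptions of Section 2. The rates below are capped at $\Delta$, with $n\ge\Delta^{-2}$.

**(i) The ratio $k/K$ governs the cost of an unlearnable router.** If $K$ divides $k$ and $N\ge\Delta^{-(4K-4)}$, then

$$\mathfrak R\asymp\frac{\Delta^{-(2K-2)}}{\sqrt n}\,\max\{1,s^{-1}\}^{L-1}$$

(Corollary 5.2). For $s\ge1$, the sparse exponent of [1] is optimal and the size of the table costs nothing. For $s<1$, the penalty has exponent $L-1$, although there are $\binom kK$ possible active sets.

**(ii) The experts can be recovered before the router.** For $V\le\Delta^{-(4L-2)}$, resolving the experts takes order $V^{1-1/(2L-1)}\Delta^{-(4K-2)}$ observations (Corollary 5.3). Learning the active sets takes at least order $V\Delta^{-(4K-2)}$, even if the experts are given (Proposition 5.4). With eight experts, the first quantity is $V^{14/15}\Delta^{-2}$ for Top-1, $V^{6/7}\Delta^{-6}$ for Top-2, and $V^{2/3}\Delta^{-14}$ for Top-4.

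**(iii) A very large router cancels the benefit of sparsity.** If $N\le\Delta^{-(2K-2)}$, the separation exponent is at least $2k-K-1$. If $N=1$, it equals the dense exponent $2k-2$ for every $K$ (Theorems 4.1 and 5.1).

| Observations per token | Minimax rate | Result |
|---|---|---|
| $N\ge\Delta^{-(4K-2)}$ | $\Delta^{-(2K-2)}n^{-1/2}$ | Corollary 5.2 |
| $\Delta^{-(4K-4)}\le N\le\Delta^{-(4K-2)}$ | $s^{-(L-1)}\Delta^{-(2K-2)}n^{-1/2}$ | Corollary 5.2 |
| $N\le\Delta^{-(2K-2)}$ | between $\Delta^{-(2k-K-1)}n^{-1/2}$ and $\Delta^{-(2k-2)}n^{-1/2}$ | Theorems 4.1, 5.1 |
| $N=1$ | $\Delta^{-(2k-2)}n^{-1/2}$ | Theorems 4.1, 5.1 |

*Table 1. The first two rows assume $k=LK$. For $K=1$ they cover every $N$.*

**Organization.** Section 2 fixes the model class. Section 3 gives the inverse bound, Section 4 the estimator, and Section 5 the lower bounds. Section 6 states what remains open. The proofs are in Appendices A–D.

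## 2 Notation and Universal Assumptions

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|=\|\cdot\|_{L^1(P_X)}$. For a finitely supported measure $\mu$ on $\mathbb R$, let $\mu[f]=\int f(t)\,d\mu(t)$ and $m_l(\mu)=\mu[t^l]$. A polynomial $P$ in $m_1,m_2,\dots$ defines a function $P(\mu)$. For a finite set $S\subset\mathbb R$, let $\omega_S(t)=\prod_{\theta\in S}(t-\theta)$.

Constants $c,C>0$ may depend on $k,K,\mathcal X,\sigma_0$ and on the quantities $\mathscr H,M,C_0,\pi_0,\rho_0$ below. They never depend on $V$, $N$ or $\Delta\in(0,1]$.

### 2.2 Universal assumptions

Let $\mathscr H\ne\{0\}$ be a finite-dimensional linear space of functions that are real analytic on a connected open neighborhood of $\mathcal X$. Examples are linear experts, polynomial experts, and linear heads on fixed analytic features.

**Assumption 2.1 (One cluster of separated experts).** The experts lie in $\mathscr H$, with $\|h_j\|\le M$ and $\Delta\le\|h_i-h_j\|\le C_0\Delta$ for $i\ne j$.

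This is the single-cluster geometry of [1], under which that paper verifies its sparse bounds for linear experts.

**Assumption 2.2 (Weight floor and load floor).** Fix $\pi_0\in(0,1/K)$ and $\rho_0\in(0,1/k)$. Every row of the table has exactly $K$ nonzero entries, each at least $\pi_0$. Every expert is active for at least $\rho_0V$ tokens.

The first condition corresponds to bounded logits. The second excludes experts that are almost never used.

Let $\mathcal G_\Delta$ be the set of parameters satisfying both assumptions. It is compact, and we suppose that it is nonempty. The minimax risk is

$$\mathfrak R=\inf_{\widehat G}\ \sup_{G\in\mathcal G_\Delta}\mathbb E_G\,\mathcal E(\widehat G,G).$$

## 3 Inverse Bounds for Routing Tables

When $N$ is small, the conditional densities of individual tokens are out of reach. We invert finitely many averages over tokens instead.

### 3.1 Table moments

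For a covariate value $x$, a center $w\in\mathbb R$ and a moment polynomial $P$, define

$$\mu^G_{v,x,w}=\sum_{j=1}^k\pi_{vj}\,\delta_{(h_j(x)-w)/\Delta},\qquad \Psi^G_{x,w}(P)=\frac1V\sum_{v=1}^VP\bigl(\mu^G_{v,x,w}\bigr).$$

For linear $P$, this average depends only on the pooled mixture. Nonlinear $P$ detect sparsity, but are harder to estimate.

**Definition 3.1 (Moment families).** The *pooled family* is $\mathcal M_{\rm pool}=\{m_1,\dots,m_{2k-1}\}$. The *sparse family* $\mathcal M_{\rm sp}$ consists of the nonconstant monomials in $m_1,\dots,m_{2K-1}$ that have total degree at most $D:=4\binom kK$ and degree at most $2L-1$ in $m_{2K-1}$.

### 3.2 Recovery bounds

**Theorem 3.2 (Inverse bound for table moments).** There is a finite set $\mathcal X_0\subset\mathcal X$, depending only on $\mathscr H$ and $k$, with the following property. For $\mathcal M\in\{\mathcal M_{\rm pool},\mathcal M_{\rm sp}\}$ and all $G,G'\in\mathcal G_\Delta$,

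$$\mathcal E(G',G)\le C\Delta\max_{x\in\mathcal X_0,\,P\in\mathcal M}\Bigl|\Psi^{G'}_{x,h_1(x)}(P)-\Psi^{G}_{x,h_1(x)}(P)\Bigr| .$$

Appendix B contains the proof. The two tables may be unrelated, and the two sets of experts need not be close. The essential point is the degree $2L-1$, because $m_{2K-1}$ is the moment that a token measures least accurately.

**Remark 3.3 (Origin of $L$).** Two different active sets that reproduce the same first $2K-2$ moments must be disjoint. At most $L$ of them therefore compete for a given token, and $m_{2K-1}$ distinguishes them. Given the lower moments, $m_{2K-1}$ behaves like a draw from an $L$-point mixture, which is determined by $2L-1$ moments. The proof combines these conditional problems into one polynomial that vanishes identically on the unwanted active sets.

## 4 From Inverse Bounds to Statistical Rates

### 4.1 Unbiased table moments

Let $H_l$ be the Hermite polynomial for which $\mathbb E H_l(Y)=\theta^l$ when $Y\sim\mathcal N(\theta,\sigma_0)$. The span of $\{h^l:h\in\mathscr H\}$ is finite-dimensional. It therefore contains a function $\psi_{l,x}$ such that $\mathbb E[\psi_{l,x}(X)f(X)]=f(x)$ for every $f$ in that span. Put $\psi_{0,x}=1$. Then

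$$\xi_{l,x,w}(X,Y)=\Delta^{-l}\sum_{i=0}^l\binom li(-w)^{l-i}\psi_{i,x}(X)H_i(Y)$$

has mean $m_l(\mu^G_{v,x,w})$ for an observation of token $v$. For $P=m_{l_1}\cdots m_{l_q}$ with $q\le N$, an unbiased estimator of $\Psi^G_{x,w}(P)$ is

$$\widehat\Psi_{x,w}(P)=\frac1V\sum_{v=1}^V\frac{(N-q)!}{N!}\sum_{a_1,\dots,a_q\ \rm distinct}\ \prod_{i=1}^q\xi_{l_i,x,w}(X_{va_i},Y_{va_i}).$$

Given a family $\mathcal M$, let $\widehat G$ minimize

$$\Gamma(G)=\max_{x\in\mathcal X_0,\,P\in\mathcal M}\bigl|\widehat\Psi_{x,h_1(x)}(P)-\Psi^G_{x,h_1(x)}(P)\bigr|$$

over $\mathcal G_\Delta$. The criterion is continuous on a compact set, so a measurable minimizer exists.

### 4.2 Expert recovery

**Theorem 4.1 (Upper bounds).** The following bounds hold for all $G\in\mathcal G_\Delta$.

(i) For every $N$, the estimator based on $\mathcal M_{\rm pool}$ satisfies

$$\mathbb E_G\,\mathcal E(\widehat G,G)\le C\Delta^{-(2k-2)}n^{-1/2}.$$

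(ii) Suppose $N\ge\Delta^{-(4K-4)}$. Use $\mathcal M_{\rm sp}$ if $N\ge D$, and $\mathcal M_{\rm pool}$ otherwise. Then

$$\mathbb E_G\,\mathcal E(\widehat G,G)\le C\,\frac{\Delta^{-(2K-2)}}{\sqrt n}\max\{1,s^{-1}\}^{L-1}.$$

Appendix C contains the proof. No divisibility is needed. Since the statistics are exactly unbiased, the bounds hold however large $V$ is relative to $N$.

## 5 Minimax Lower Bounds

Throughout this section, assume $C_0\ge C_*$, $\Delta\le\Delta_*$ and $V\ge V_*$. These three thresholds depend only on the other fixed quantities.

### 5.1 Competing groups of experts

The hard models have $K-u$ experts shared by all tokens and $J$ competing groups of $u$ experts each.

**Theorem 5.1 (Lower bounds).**

(i) Let $1\le u\le K$ and $J\ge1$ be integers such that $k-K-(J-1)u$ is either zero or at least $u$. Put

$$r=K+u-2,\qquad\lambda=\min\bigl\{1,\max\{\Delta,\sqrt N\Delta^{r+1}\}\bigr\}.$$

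Then, for every $N$,

$$\mathfrak R\ge c\min\Bigl\{\Delta,\ \frac{\Delta^{-r}\lambda^{-(2J-2)}}{\sqrt n}\Bigr\}.$$

(ii) If $N=1$, then $\mathfrak R\ge c\min\{\Delta,\Delta^{-(2k-2)}n^{-1/2}\}$.

Appendix D.1 contains the proof. When $N\le\Delta^{-2r}$, part (i) gives the separation exponent $r+2J-2$. The choice $u=1$, $J=k-K+1$ gives the exponent $2k-K-1$ in Table 1. The choice $u=K$ gives the sharp rates below.

### 5.2 Sharp rates and sample complexity

**Corollary 5.2 (Minimax rate).** Let $k=LK$, $N\ge\Delta^{-(4K-4)}$ and $n\ge\Delta^{-2}$. Then

$$\mathfrak R\asymp\min\Bigl\{\Delta,\ \frac{\Delta^{-(2K-2)}}{\sqrt n}\max\{1,s^{-1}\}^{L-1}\Bigr\}.$$

**Corollary 5.3 (Sample complexity).** Let $k=LK$ and $V\le\Delta^{-(4L-2)}$, and set

$$n_*=V^{1-1/(2L-1)}\Delta^{-(4K-2)} .$$

If $n\le n_*$, then $\mathfrak R\ge c\Delta$. If $n\ge n_*$, then $\mathfrak R\le C\Delta\sqrt{n_*/n}$.

**Proposition 5.4 (The table stays hidden).** Let $k=LK$ with $L\ge2$. There are experts satisfying Assumption 2.1, and $L$ rows with disjoint active sets and weights at least $\pi_0$, with the following property. Suppose each token independently receives one of these rows uniformly at random. Then any rule that knows the experts, the $L$ rows and all the data identifies the active set of a given token with probability at most $1/L+C\sqrt s$.

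These three statements are proved in Appendix D.2. Suppose that $V\to\infty$, $V\le\Delta^{-(4L-2)}$ and

$$V^{1-1/(2L-1)}\ll n\Delta^{4K-2}\ll V .$$

Then every expert is recovered with error $o(\Delta)$ on the whole cube. At the same time, the data say asymptotically nothing about the active set of a given token in the model of Proposition 5.4.

## 6 Discussion

In the model (1.1) with $k=LK$ and $L\ge2$, the full benefit of sparsity requires enough data to learn the table. Part of the benefit arrives earlier, and its size is determined by $L$. Lowering $K$ improves the exponent of $\Delta$ in the sample complexity but worsens the exponent of $V$. Even Top-1 is free of the separation only when each token is observed about $\Delta^{-2}$ times or more.

Two gaps remain. For $2\le K<k$ and $1<N<\Delta^{-(4K-4)}$, our upper and lower bounds do not match in general. When $K$ does not divide $k$ and $k>2K$, Theorem 5.1 gives the power $L-2$ of $s^{-1}$, against $L-1$ in Theorem 4.1.

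The setting also has limits. The gate depends only on the token, and the tokens are equally frequent. The estimator uses $\Delta$, its constants come from compactness, and we make no claim about its running time. It would be useful to treat several expert clusters, unequal token frequencies, and gates that also read the covariate.

## Appendix A. Moment Geometry of Sparse Measures

### A.1 Competing supports

For a $K$-point set $S\subset\mathbb R$ and a probability measure $\mu$, define

$$q_S(\mu)=\sum_{l=0}^{K-2}\mu[t^l\omega_S]^2,\qquad b_S(\mu)=\mu[t^{K-1}\omega_S],$$

with $q_S=0$ when $K=1$. Both vanish if $\mu$ is supported on $S$. The polynomial $q_S$ involves only $m_1,\dots,m_{2K-2}$. The polynomial $b_S$ is $m_{2K-1}$ plus an affine function of those lower moments.

**Lemma A.1.** Let $\mu$ be a probability measure whose support $S_0$ has exactly $K$ points.

(i) If $q_S(\mu)=b_S(\mu)=0$, then $S=S_0$.

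(ii) If $S\ne S'$ and $q_S(\mu)=q_{S'}(\mu)=0$, then $S\cap S'=\varnothing$.

In particular, a $k$-point set has at most $L$ subsets $S$ of size $K$ with $q_S(\mu)=0$.

*Proof.* (i) The hypothesis gives $\mu[f\omega_S]=0$ whenever $\deg f\le K-1$. For $\theta\in S_0$, the choice $f=\omega_{S_0\setminus\{\theta\}}$ yields $\omega_S(\theta)=0$.

(ii) Let $\nu_S$ be the signed measure on $S$ that agrees with $\mu$ on polynomials of degree below $K$. Since $q_S(\mu)=0$, division by $\omega_S$ extends the agreement to degree $2K-2$. Define $\nu_{S'}$ likewise.

Suppose $S$ and $S'$ intersect. Then $\nu_S-\nu_{S'}$ has at most $2K-1$ atoms and annihilates all polynomials of degree at most $2K-2$, so it is zero. Hence $\nu_S$ is supported on $S\cap S'$, which has at most $K-1$ points. It follows that $\mu[\omega_{S\cap S'}^2]=\nu_S[\omega_{S\cap S'}^2]=0$. This is impossible for a positive measure with $K$ atoms. ∎

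### A.2 Scalar inversion

**Lemma A.2.** Fix $R,\delta>0$. Let $\Theta,\Theta'\subset[-R,R]$ be $k$-point sets, each with gaps at least $\delta$. Let $(\mu_v)_{v\le V}$ and $(\mu'_v)_{v\le V}$ be probability measures on $\Theta$ and $\Theta'$ whose weights satisfy Assumption 2.2. For either family $\mathcal M$, put

$$\varepsilon=\max_{P\in\mathcal M}\Bigl|\frac1V\sum_v\bigl(P(\mu_v)-P(\mu'_v)\bigr)\Bigr| .$$

Then $\operatorname{dist}(\theta,\Theta')\le C\varepsilon$ for every $\theta\in\Theta$, where $C$ may also depend on $R$ and $\delta$.

*Proof.* Fix $\theta\in\Theta$ and put $d_\theta=\operatorname{dist}(\theta,\Theta')$. It suffices to find a polynomial $P$ in the span of $\mathcal M\cup\{1\}$, with bounded coefficients, such that

$$P(\mu'_v)=0\ \text{ for all }v,\qquad\Bigl|\frac1V\sum_vP(\mu_v)\Bigr|\ge c\,d_\theta. \tag{A.1}$$

All polynomials below have bounded coefficients, because all points lie in $[-R,R]$. At most one point of $\Theta'$ is at distance less than $\delta/2$ from $\theta$. Therefore

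$$|\omega_T(\theta)|\ge(\delta/2)^{|T|-1}d_\theta\quad\text{for every nonempty }T\subset\Theta'. \tag{A.2}$$

For $\mathcal M_{\rm pool}$, take $P(\mu)=\mu[\omega_{\Theta'}\,\omega_{\Theta\setminus\{\theta\}}]$. The average weight of $\theta$ is at least $\pi_0\rho_0$, so (A.2) gives (A.1). We now treat $\mathcal M_{\rm sp}$.

**Step 1: A polynomial that removes a family of supports.** By the load floor, some $K$-set $S_0\ni\theta$ is the support of at least $\rho_0V/\binom kK$ of the measures $\mu_v$. For a finite family $\mathcal A$ of $K$-sets and an integer $p\ge0$, define

$$Q_{\mathcal A,p}=\sum_{\mathcal F\subset\mathcal A,\ |\mathcal F|\le p}\ \prod_{S\in\mathcal F}b_S\,(b_S-b_{S_0})\prod_{S\in\mathcal A\setminus\mathcal F}q_S .$$

This polynomial has three properties.

- (a) Its total degree is at most $2|\mathcal A|$. Its degree in $m_{2K-1}$ is at most $p$, because neither $b_S-b_{S_0}$ nor $q_S$ involves $m_{2K-1}$.
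- (b) It vanishes on measures supported on any $S\in\mathcal A$, because each summand contains $b_S$ or $q_S$.
- (c) It is positive at $\mu$ if $\mu$ has support $S_0\notin\mathcal A$ and at most $p$ members of $\mathcal A$ have $q_S(\mu)=0$.

To check (c), note that $b_{S_0}(\mu)=0$, so all summands are nonnegative. The summand with $\mathcal F=\{S\in\mathcal A:q_S(\mu)=0\}$ is positive by Lemma A.1(i).

**Step 2: Uniform positivity.** Let $\mathcal A$ and $\mathcal A'$ be the families of all $K$-subsets of $\Theta$ and $\Theta'$. Let $\mu$ have support $S_0$ and weights at least $\pi_0$. Once the labels of the subsets involved are fixed, the points of $\Theta$ and $\Theta'$ and the weights of $\mu$ range over a compact set. The values considered below are continuous on that set, and there are finitely many choices of labels.

Since $q_{S_0}(\mu)=0$, at most $L-1$ other members of $\mathcal A$ have $q_S(\mu)=0$. By (c) and compactness,

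$$Q:=Q_{\mathcal A\setminus\{S_0\},\,L-1}\quad\text{satisfies}\quad Q(\mu)\ge c .$$

For $T\in\mathcal A'$, the same reasoning shows that $Q_{\mathcal A'\setminus\{T\},L-1}(\mu)>0$ whenever $T=S_0$. Write $d_H$ for Hausdorff distance. By compactness there is a constant $\eta>0$ such that

$$Q_{\mathcal A'\setminus\{T\},\,L-1}(\mu)\ge c\quad\text{whenever } d_H(T,S_0)\le\eta. \tag{A.3}$$

Finally, on the compact set where $d_H(T,S_0)\ge\eta$ for all $T\in\mathcal A'$, we have $S_0\notin\mathcal A'$. There Lemma A.1 and (c) give

$$Q_{\mathcal A',L}(\mu)\ge c. \tag{A.4}$$

**Step 3: Some $T\in\mathcal A'$ has $d_H(T,S_0)\le\eta$.** Take

$$P(\mu)=Q(\mu)\,Q_{\mathcal A'\setminus\{T\},\,L-1}(\mu)\ \mu\bigl[\omega_T\,\omega_{S_0\setminus\{\theta\}}\bigr].$$

The last factor is affine in $m_1,\dots,m_{2K-1}$. By (a), $P$ has total degree at most $D$ and degree at most $2L-1$ in $m_{2K-1}$.

At each $\mu'_v$, the second or the third factor vanishes. At each $\mu_v$ with support other than $S_0$, the first factor vanishes. If $\mu_v$ has support $S_0$, the first two factors are at least $c$, and the third equals

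$$\mu_v(\{\theta\})\,\omega_T(\theta)\,\omega_{S_0\setminus\{\theta\}}(\theta).$$

Its sign does not depend on $v$, and by (A.2) its modulus is at least $c\,d_\theta$. This proves (A.1).

**Step 4: There is no such $T$.** Take $P=Q\,Q_{\mathcal A',L}$, which obeys the same degree bounds. It vanishes at every $\mu'_v$, and at every $\mu_v$ with support other than $S_0$. At the remaining $\mu_v$ it is at least $c$, by (A.4). Since $d_\theta\le2R$, (A.1) follows. ∎

### A.3 Perturbations that preserve moments

Fix $1\le u\le K$ and put $r=K+u-2$. Let $\omega=\omega_{[K]}$ and $A=\omega_{[u]}$. Let $B$ be the polynomial of degree below $u$ with $B(j)=K/\omega'(j)$ for $j\in[u]$. Define

$$F_z(t)=\frac{z}{\omega(t)\,\bigl(A(t)-zB(t)\bigr)} .$$

Both factors in the denominator are monic, and their degrees sum to $r+2$. Hence there is $C_1\ge K$ such that, for complex $z$ and $t$, the denominator is nonzero and

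$$|F_z(t)|\le4|z|\,|t|^{-(r+2)}\quad\text{whenever }|t|\ge C_1(1+|z|). \tag{A.5}$$

**Lemma A.3.** Let $\mu_0$ be uniform on $[K]$. For real $z$ near zero there is a probability measure $\mu_z$ with atoms $\theta_1(z),\dots,\theta_u(z),u+1,\dots,K$, whose weights tend to $1/K$ as $z\to0$. Each $\theta_j$ is analytic, with $\theta_j(0)=j$ and $\theta_j'(0)\ne0$. For every entire function $f$,

$$\mu_z[f]-\mu_0[f]=\frac1{2\pi i}\oint F_z(t)f(t)\,dt, \tag{A.6}$$

where the contour is a circle enclosing all poles of $F_z$.

*Proof.* For small real $z$, the polynomial $A-zB$ has simple real roots $\theta_j(z)$ near $j\in[u]$, with $\theta_j'(0)=B(j)/A'(j)\ne0$. For small $z\ne0$, all poles of $F_z$ are therefore simple. Their residues are as follows.

- At $j\le u$, the residue is $-1/(\omega'(j)B(j))=-1/K$.
- At $u<j\le K$, the residue is $O(z)$.
- At $\theta=\theta_j(z)$ we have $A(\theta)=zB(\theta)$. With $W=\omega/A$, the residue is $1/\bigl(W(\theta)B(\theta)(A'-zB')(\theta)\bigr)$, which tends to $1/(\omega'(j)B(j))=1/K$.

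The residues sum to zero, since $r+2\ge2$. Define $\mu_z$ by adding to $\mu_0$, at each pole, a point mass equal to its residue. The residue theorem gives (A.6). ∎

By (A.5) and (A.6), the first $r$ moments of $\mu_z$ do not depend on $z$. The next lemma, which is standard, will be applied to the parameter $z$ itself.

**Lemma A.4.** Let $\Lambda_0$ be uniform on distinct points $z_1,\dots,z_J\in(-1,1)$. For small $\gamma>0$ there is a probability measure $\Lambda_\gamma$ with the same first $2J-2$ moments. It has $J$ atoms $z_i(\gamma)$ with $|z_i(\gamma)-z_i|\asymp\gamma$, and weights $1/J+O(\gamma)$. Moreover, $|m_l(\Lambda_\gamma)-m_l(\Lambda_0)|\le Cl\gamma$ for all $l\ge1$.

*Proof.* Consider the map from $J$ weights and $J$ nodes to the moments of orders $0,\dots,2J-1$. Its Jacobian at $\Lambda_0$ is nonsingular, because a polynomial of degree at most $2J-1$ with $J$ double roots is zero. By the inverse function theorem, we can raise the last moment by $\gamma$ and keep the others fixed, moving the weights and nodes by $O(\gamma)$. The nodes stay in $[-1,1]$, which gives the last claim.

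The polynomial $f(z)=\prod_{i'}(z-z_{i'}(\gamma))\prod_{i'\ne i}(z-z_{i'})$ is monic of degree $2J-1$. Hence $\gamma=\Lambda_\gamma[f]-\Lambda_0[f]=-f(z_i)/J$, and so $\gamma\le C|z_i(\gamma)-z_i|$. ∎

## Appendix B. Proofs for Results in Section 3

*Proof of Theorem 3.2.*

**Step 1: Evaluation points.** A nonzero element of $\mathscr H$ has a null zero set. So for any $\binom{2k}2$ elements of unit norm, there is a point at which none vanishes. The same point works, with a uniform lower bound, for all nearby tuples. By compactness there are a finite set $\mathcal X_0$ and $c_1>0$ such that every tuple $(f_i)$ of $\binom{2k}2$ elements of $\mathscr H$ admits one point $x\in\mathcal X_0$ with

$$c_1\|f_i\|\le|f_i(x)|\le C\|f_i\|\quad\text{for all }i. \tag{B.1}$$

The upper bound is equivalence of norms on $\mathscr H$. Choose $x$ for the tuple of all pairwise differences among $h_1,\dots,h_k,h'_1,\dots,h'_k$, and set

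$$\theta_j=\frac{h_j(x)-h_1(x)}\Delta,\qquad\theta'_j=\frac{h'_j(x)-h_1(x)}\Delta .$$

Each of these two $k$-point sets has gaps at least $c_1$ and diameter at most $C$.

**Step 2: Large discrepancy.** Let $\varepsilon$ be the maximum in the theorem. Both families contain $m_1$, whose table average lies in the convex hull of the corresponding set. Thus $|\theta'_i-\theta_j|\le C+\varepsilon$ for all $i,j$. By (B.1), $\mathcal E(G',G)\le C\Delta(1+\varepsilon)$. This proves the theorem when $\varepsilon$ exceeds any fixed $\varepsilon_0>0$.

**Step 3: Small discrepancy.** If $\varepsilon\le\varepsilon_0\le1$, both sets lie in a fixed interval. Lemma A.2 gives, for each $j$, an index $\sigma(j)$ with $|\theta'_{\sigma(j)}-\theta_j|\le C\varepsilon$. If $2C\varepsilon_0<c_1$, then $\sigma$ is injective, and hence a permutation. By (B.1), $\|h'_{\sigma(j)}-h_j\|\le C\Delta\varepsilon$. ∎

## Appendix C. Proofs for Results in Section 4

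*Proof of Theorem 4.1.* Let $G$ be the true parameter and put $\varepsilon=\Gamma(G)$. Then $\Gamma(\widehat G)\le\varepsilon$.

**Step 1: Change of center.** For $\tau=(w'-w)/\Delta$, the binomial formula gives

$$\xi_{l,x,w}=\sum_{i=0}^l\binom li\tau^{l-i}\xi_{i,x,w'} ,$$

and the moments satisfy the same identity. Lowering an index in a monomial of $\mathcal M$ gives another monomial of $\mathcal M$ or a constant. A factor $\xi_0=1$ merely lowers the order of the U-statistic. Therefore each residual $(\widehat\Psi-\Psi^{\widehat G})_{x,w}(P)$ is a linear combination of the residuals at center $w'$, with coefficients polynomial in $\tau$. For $P=m_1$, the residual does not depend on the center.

**Step 2: A deterministic bound.** The residuals for $m_1$ show that $\Psi^{\widehat G}_{x,w}(m_1)$ and $\Psi^G_{x,w}(m_1)$ differ by at most $2\varepsilon$. Hence

$$|\widehat h_i(x)-h_j(x)|\le\Delta(C+2\varepsilon)\quad\text{for all }i,j\text{ and all }x\in\mathcal X_0 .$$

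If $\varepsilon\ge1$, then (B.1) gives $\mathcal E(\widehat G,G)\le C\Delta\varepsilon$.

If $\varepsilon<1$, the centers $\widehat h_1(x)$ and $h_1(x)$ differ by at most $C\Delta$. By Step 1, the residuals of $\widehat G$ at center $h_1(x)$ are at most $C\varepsilon$. The triangle inequality and Theorem 3.2 again give

$$\mathcal E(\widehat G,G)\le C\Delta\varepsilon. \tag{C.1}$$

**Step 3: Variance within a token.** Fix a token, a point $x\in\mathcal X_0$, the center $w=h_1(x)$ and a monomial $P=m_{l_1}\cdots m_{l_q}\in\mathcal M$. Write $\xi_{l_i,x,w}=\alpha_i+\zeta_i$, where $\alpha_i$ is the mean. Assumption 2.1 gives $|\alpha_i|\le C$ and $\mathbb E\zeta_i^2\le C\Delta^{-2l_i}$.

Expanding the product shows that the error of this token's U-statistic is

$$\sum_{\varnothing\ne I\subset[q]}\Bigl(\prod_{i\notin I}\alpha_i\Bigr)U_I ,$$

where $U_I$ is the average of $\prod_{i\in I}\zeta_i(X_{va_i},Y_{va_i})$ over tuples of distinct indices. Two terms of $U_I$ are uncorrelated unless they use the same set of observations. With $p=|I|\le N$, Cauchy–Schwarz gives

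$$\mathbb EU_I^2\le p!\,\frac{(N-p)!}{N!}\prod_{i\in I}\mathbb E\zeta_i^2\le C\prod_{i\in I}\frac1{N\Delta^{2l_i}}. \tag{C.2}$$

**Step 4: Averaging over tokens.** The token errors are independent and centered, and $\varepsilon$ is a maximum over a bounded number of their averages. For $\mathcal M_{\rm pool}$, (C.2) gives $\mathbb E\varepsilon\le Cn^{-1/2}\Delta^{-(2k-1)}$. With (C.1), this proves (i).

Now take $\mathcal M_{\rm sp}$ and $N\ge\Delta^{-(4K-4)}$. A factor in (C.2) with $l_i\le2K-2$ is at most $\min\{1,s^{-1}\}$. A factor with $l_i=2K-1$ equals $s^{-1}$, and there are at most $2L-1$ such factors. Therefore

$$\mathbb E\varepsilon\le CV^{-1/2}\max\{s^{-1/2},s^{-(2L-1)/2}\}.$$

Since $\Delta(Vs)^{-1/2}=\Delta^{-(2K-2)}n^{-1/2}$, this proves (ii) for $N\ge D$.

For $N<D$, part (i) implies (ii). Indeed, if $K=1$, then $L=k$ and $s<D\Delta^2$. If $K\ge2$, the condition on $N$ bounds $\Delta$ below by a constant. ∎

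## Appendix D. Proofs for Results in Section 5

### D.1 Proof of Theorem 5.1

**Step 1: Two sets of experts.** Take $\mu_z$ from Lemma A.3. Fix $0=z_1<\dots<z_J<1$ so close to zero that two conditions hold: the weights of $\mu_z$ exceed $\pi_0$ on a neighborhood of $[0,z_J]$, and the points

$$\theta_j(z_i)\quad(j\le u,\ i\le J),\qquad u+1,\dots,K,\qquad K+1,\dots,K+k'$$

are distinct. Here $k'=k-K-(J-1)u$, so there are $k$ points in all.

Choose $g\in\mathscr H$ with $\sup_{\mathcal X}|g|=1$. Attach to each point $\theta$ the expert $\kappa\theta g$, where $\kappa=C_2\Delta$ and the constant $C_2$ is large enough that these experts are $2\Delta$ apart.

Let $\Lambda_0$ be uniform on the $z_i$. In Step 4 we choose a perturbation $\Lambda_\gamma$ whose nodes and weights move by $O(\gamma)$, with at least one node moving by $c\gamma$ or more. Its nodes define a second set of experts in the same way. For small $\gamma$, both sets satisfy Assumption 2.1 when $C_0\ge C_*$ and $\Delta\le\Delta_*$. Since $\theta_j'\ne0$ near zero, their distance in $\mathcal E$ is at least $c\Delta\gamma$.

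**Step 2: Random tables.** If $k'>0$, cover the last $k'$ experts by $J'=\lceil k'/u\rceil$ subsets of size $u$, which is possible because $k'\ge u$. Each subset, together with the experts at $u+1,\dots,K$, gives a fixed row with uniform weights. If $k'=0$, put $J'=0$.

Draw the $V$ rows independently. With probability $J/(J+J')$, draw $z$ from $\Lambda_0$ or $\Lambda_\gamma$, according to the hypothesis, and use the row $\mu_z$. Otherwise use one of the fixed rows, chosen uniformly.

Since $J+J'\le k$, every expert is active with probability at least $1/k-C\gamma$. Recall that $\rho_0<1/k$. For small $\gamma$ and $V\ge V_*$, Hoeffding's inequality shows that the table satisfies Assumption 2.2 with probability at least $7/8$ under either hypothesis.

**Step 3: Analytic dependence on $z$.** An observation from the row $\mu_z$ has density

$$p_z(x,y)=\int\phi_{\sigma_0}\bigl(y-\kappa t g(x)\bigr)\,d\mu_z(t)$$

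with respect to $P_X\otimes dy$. We may assume $\kappa\le1/(2C_1)$. By (A.5) and (A.6),

$$p_z-p_0=\frac1{2\pi i}\oint_{|t|=1/\kappa}F_z(t)\,\phi_{\sigma_0}\bigl(y-\kappa tg(x)\bigr)\,dt .$$

This formula extends $p_z$ holomorphically to $|z|\le1/(2C_1\kappa)$. The extension satisfies $\int(p_z-p_0)\,dy=0$, because complex translates of $\phi_{\sigma_0}$ integrate to one and the residues of $F_z$ sum to zero.

For complex $|w|\le1$ we have $|\phi_{\sigma_0}(y-w)|\le Ce^{|y|/\sigma_0}\phi_{\sigma_0}(y)$. Also $p_0\ge ce^{-|y|/\sigma_0}\phi_{\sigma_0}(y)$, since the means in $p_0$ lie in $[-1,1]$. Write $\|f\|_*^2=\int|f|^2/p_0$. Then (A.5) gives

$$\|p_z-p_0\|_*\le C|z|\Delta^{r+1}. \tag{D.1}$$

Use the same notation for functions of $N$ observations, with $p_0^{\otimes N}$ in place of $p_0$. Since $p_z$ integrates to one,

$$\|p_z^{\otimes N}-p_0^{\otimes N}\|_*^2=\bigl(1+\|p_z-p_0\|_*^2\bigr)^N-1 .$$

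Set $\varrho=c_2/\max\{\Delta,\sqrt N\Delta^{r+1}\}$. Take $c_2\le1$ so small that (D.1) applies on $|z|\le\varrho$ and gives $N\|p_z-p_0\|_*^2\le1$ there. On that disc,

$$\|p_z^{\otimes N}-p_0^{\otimes N}\|_*\le C\sqrt N\Delta^{r+1}|z| .$$

Expand $p_z^{\otimes N}=\sum_{l\ge0}z^lf_l$. Cauchy's formula and Minkowski's inequality give

$$\|f_l\|_*\le C\sqrt N\Delta^{r+1}\varrho^{1-l},\qquad l\ge1. \tag{D.2}$$

**Step 4: Divergence per token.** Put $\bar p_\gamma=\int p_z^{\otimes N}\,d\Lambda_\gamma(z)$. We claim that $\Lambda_\gamma$ can be chosen so that

$$\mathrm{KL}(\bar p_\gamma\,\|\,\bar p_0)\le C\gamma^2N\Delta^{2r+2}\lambda^{4J-4}. \tag{D.3}$$

Suppose first that $\varrho\ge2$, so that $\varrho=c_2/\lambda$. Take $\Lambda_\gamma$ from Lemma A.4. The terms with $l\le2J-2$ cancel, and (D.2) gives

$$\|\bar p_\gamma-\bar p_0\|_*\le C\gamma\sqrt N\Delta^{r+1}\sum_{l\ge2J-1}l\varrho^{1-l}\le C\gamma\sqrt N\Delta^{r+1}\lambda^{2J-2}.$$

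Since $z_1=0$, we have $\bar p_0\ge p_0^{\otimes N}/J$. Hence $\mathrm{KL}\le\chi^2\le J\|\bar p_\gamma-\bar p_0\|_*^2$, which proves (D.3).

Suppose next that $\varrho<2$, so that $\lambda\ge c$. Obtain $\Lambda_\gamma$ by moving the node $0$ to $\gamma$. Joint convexity of the divergence gives $\mathrm{KL}(\bar p_\gamma\|\bar p_0)\le N\|p_\gamma-p_0\|_*^2$, and (D.3) follows from (D.1).

**Step 5: Testing.** The fixed rows have the same law under both hypotheses, so mixing them in cannot increase the divergence. The tokens are independent. The divergence between the two laws of the full sample is therefore at most $C\gamma^2n\Delta^{2r+2}\lambda^{4J-4}$. Choose

$$\gamma=c\min\bigl\{1,\ (\sqrt n\,\Delta^{r+1}\lambda^{2J-2})^{-1}\bigr\},$$

with $c$ so small that, by Pinsker's inequality, the total variation distance is at most $1/2$.

The loss $\mathcal E$ obeys the triangle inequality. Under one of the two hypotheses, any estimator therefore has error at least $c\Delta\gamma$ with probability at least $1/4$. Discarding the inadmissible tables leaves probability at least $1/8$. Hence some parameter in $\mathcal G_\Delta$ has risk at least $c\Delta\gamma$. This proves (i).

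**Step 6: One observation per token.** For $K=1$, part (ii) is the case $u=1$, $J=k$ of (i). Let $K\ge2$, and apply Lemma A.3 with $(K,u)$ replaced by $(k,k)$. The measure $\mu_\gamma$ has atoms $\theta_j(\gamma)$ and weights $a_j$ that tend to $1/k$ as $\gamma\to0$. Use the experts $\kappa\theta_j(\gamma)g$, and put $e_i=\sum_{j\le i}(ka_j-1)$, so that $e_0=e_k=0$.

For each token, choose $i\in[k]$ uniformly and activate the experts $i,\dots,i+K-1$ modulo $k$. Give weight $1/K+e_i$ to expert $i$, weight $1/K-e_i$ to expert $i+1$, and weight $1/K$ to the other active experts. For small $\gamma$ and $V\ge V_*$, the table is admissible with probability at least $7/8$.

The mean weight of expert $j$ is $(1+e_j-e_{j-1})/k=a_j$. Since $N=1$, the observations are independent draws from the dense mixture given by $\mu_\gamma$. By (D.1) with $r=2k-2$, their divergence from the case $\gamma=0$ is at most $Cn\gamma^2\Delta^{4k-2}$. The argument of Step 5, with $\gamma=c\min\{1,(\sqrt n\Delta^{2k-1})^{-1}\}$, proves (ii). ∎

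### D.2 Proofs of Corollaries 5.2 and 5.3 and Proposition 5.4

*Proof of Corollary 5.2.* Apply Theorem 5.1(i) with $u=K$ and $J=L$. The condition on $N$ means $s\ge\Delta^2$, so $\lambda^2=\min\{1,s\}$. This gives the lower bound.

Theorem 4.1(ii) gives the upper bound, except for the cap at $\Delta$. For the cap, let $(g_i)$ be an $L^2(P_X)$-orthonormal basis of $\mathscr H$, and estimate every expert by

$$\sum_i g_i\cdot\frac1n\sum_{v,a}Y_{va}\,g_i(X_{va}).$$

The mean of this estimator is a convex combination of the true experts. Its risk is therefore at most $C(\Delta+n^{-1/2})\le C\Delta$. This last bound holds for every $N$ when $n\ge\Delta^{-2}$. ∎

*Proof of Corollary 5.3.* Put $s_*=V^{-1/(2L-1)}$. Then $\Delta^2\le s_*\le1$ and $s/s_*=n/n_*$.

If $n\le n_*$, take $u=K$ and $J=L$ in Theorem 5.1(i). Then $\lambda^2\le s_*$, and so

$$\mathfrak R\ge c\Delta\min\bigl\{1,(Vs\lambda^{4L-4})^{-1/2}\bigr\}\ge c\Delta\min\bigl\{1,(Vs_*^{2L-1})^{-1/2}\bigr\}=c\Delta .$$

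If $n\ge n_*$, then $s\ge\Delta^2$, and Theorem 4.1(ii) gives

$$\mathfrak R\le C\Delta\max\bigl\{(Vs)^{-1/2},(Vs^{2L-1})^{-1/2}\bigr\}.$$

Both $Vs$ and $Vs^{2L-1}$ are at least $n/n_*$. ∎

*Proof of Proposition 5.4.* Use the experts and the rows $\mu_{z_1},\dots,\mu_{z_L}$ of Appendix D.1, with $u=K$ and $J=L$. The data of the other tokens are independent of the given token's row and data. By (D.1) and Pinsker's inequality, each $p_{z_i}^{\otimes N}$ is within total variation $C\sqrt s$ of $p_0^{\otimes N}$. If all $L$ laws were equal to $p_0^{\otimes N}$, every rule would succeed with probability at most $1/L$. The actual success probability is therefore at most $1/L+C\sqrt s$. ∎
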